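\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Network Feedback Passivation, One Edge at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the network passivation theorem of Sharf and Zelazo: on a connected graph, a weighted Laplacian can make the diagonal matrix of passivity indices positive definite exactly when the indices have a positive sum. We share this sum among the edges. The quadratic form then becomes a sum of two-variable forms, one per edge, and completing the square finishes the proof. No eigenvalues, limits or estimates are needed. The gains are explicit, and every nonnegative gain vector that makes the matrix positive definite is obtained in this way. We also derive the closed-loop consequence: for maximally equilibrium-independent passive controllers whose steady-state inputs are compatible with the graph, uniformly continuous outputs converge to the minimizer of the regularized network optimization problem. For a traffic model on a complete graph, the method gives the exact gain threshold for positive definiteness.
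\end{abstract}

\section{Introduction}

Passivity is a standard tool in cooperative control, because it is compatible with diffusive coupling \cite{Arcak}. When the equilibrium of the network is not known beforehand, one asks for passivity with respect to all equilibria \cite{Hines}. A maximal version of this property was introduced in \cite{Burger}, where the steady states of the network were identified with the solutions of convex network optimization problems.

Agents that lack passivity can be corrected by local feedback \cite{Jain}, provided each one measures its own output. Sharf and Zelazo \cite{SZ} asked when relative measurements suffice. For agents with passivity indices $\rho_i$, on a graph with incidence matrix $\E$, the task is to find edge gains $\beta_e$ for which
\begin{equation}\label{eq.X}
X=\diag(\rho)+\E\,\diag(\beta)\,\E^T
\end{equation}
is positive definite. Their main theorem \cite[Theorem~3]{SZ} says that, on a connected graph, this is possible if and only if $\sum_i\rho_i>0$. A related compensation problem, for input passivity indices, is studied in \cite{Su}.

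We know of three earlier routes to this theorem. The proof in \cite{SZ} splits off the consensus direction, compares the spectra of $\E^T\E$ and $\E\E^T$, completes a vector-valued square, and bounds the remainder by a largest eigenvalue. The theorem is also a case of Finsler's lemma \cite{Finsler,Debreu}. The familiar short proof of that lemma argues by contradiction and compactness, and does not produce a gain. Finally, the same matrix occurs for Schr\"odinger operators on metric graphs, where a sufficient condition for its positivity follows from \cite{KKT}. \"Ozcan \cite[Section~3 and Eq.~(30)]{Ozcan} gives an elementary proof of this condition. It selects the points of largest and smallest modulus, applies the Cauchy--Schwarz inequality along a path between them, bounds the positive and negative vertex terms separately, and completes a square. Our contributions are the following.

We prove the theorem, with no added hypothesis, from an identity. Sharing $\sum_i\rho_i$ among the edges in positive portions $\sigma_e$ gives
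\[
x^TXx=\sum_{e=(i,j)}\big[\sigma_ex_j^2+2f_ex_jz_e+(f_e+\beta_e)z_e^2\big],
\]
where $z_e=x_i-x_j$ and the numbers $f_e$ do not depend on $x$ or $\beta$. Each bracket is positive definite once its own gain $\beta_e$ is large. Of the estimates and limiting arguments above, none is left, and only a scalar square has to be completed. We further show that the identity accounts for all nonnegative gains that make $X$ positive definite. In particular, it gives edge-dependent gains, a direction suggested in \cite{SZ}.

The ingredients are classical. Writing a potential as a divergence and completing the square is the vector-field method for Hardy inequalities, see e.g.\ \cite{Mitidieri}. Sums of positive semidefinite two-variable forms are the matrices of factor width at most two \cite{Boman}. What we add is their use for the passivation theorem.

To keep the paper self-contained, we also prove the closed-loop consequence \cite[Theorem~2]{SZ}. Our statement concerns the outputs, and includes a feasibility condition and a regularity condition that are not listed there. Examples show that these qualifications cannot simply be dropped.

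Section~\ref{sec.back} recalls the setting. Section~\ref{sec.main} contains the proofs; the main one, that of Theorem~\ref{thm.main}, can be read directly after the notation below. Section~\ref{sec.case} treats a traffic model, and Section~\ref{sec.conc} concludes.

\paragraph*{Notations}
The graph $\G=(\V,\EE)$ is finite, simple and undirected, with $n$ vertices. Edges are oriented arbitrarily, and $e=(i,j)$ has head $i$ and tail $j$. The incidence matrix $\E\in\R^{n\times|\EE|}$ is defined by $(\E^Tx)_e=x_i-x_j$. If $\G$ is connected, then $\ker\E^T$ is spanned by the all-ones vector $\one$. Taking orthogonal complements,
\begin{equation}\label{eq.range}
\operatorname{range}\E=\{c\in\R^n:\ \one^Tc=0\}.
\end{equation}
We write $R=\diag(\rho)$, $B=\diag(\beta)$ and $s=\sum_i\rho_i$. The notation $X\succ0$ means that $X$ is positive definite. The function $\delta_C$ is $0$ on the set $C$ and $+\infty$ elsewhere.

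\section{Passive Networks and Convex Optimization}\label{sec.back}

Each vertex carries a SISO agent and each edge carries a SISO controller,
\[
\Sigma_i:\begin{cases}\dot x_i=a_i(x_i,u_i)\\ y_i=h_i(x_i,u_i),\end{cases}
\quad
\Pi_e:\begin{cases}\dot\eta_e=\phi_e(\eta_e,\zeta_e)\\ \mu_e=\psi_e(\eta_e,\zeta_e).\end{cases}
\]
A \emph{steady-state pair} of a system consists of a constant input and the output at an equilibrium for that input. These pairs form the \emph{steady-state relation}, denoted $k_i$ for $\Sigma_i$ and $\gamma_e$ for $\Pi_e$. Symbols without subscripts denote stacked quantities.

\begin{defn}
A system has \emph{passivity index} $\rho\in\R$ if, for each steady-state pair $(\bar u,\bar y)$, there is a nonnegative $C^1$ storage function $S$ of the state such that, along all solutions,
\begin{equation}\label{eq.diss}
\dot S\le(u-\bar u)^T(y-\bar y)-\rho\|y-\bar y\|^2.
\end{equation}
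\end{defn}

A positive index means output-strict passivity, while a negative index allows a shortage of passivity.

\begin{defn}[\cite{Burger}]
A SISO system is \emph{maximally equilibrium-independent passive} (MEIP) if it has passivity index $0$ and its steady-state relation is maximally monotone.
\end{defn}

The closed-loop analysis uses two facts from convex analysis \cite{Rock}. Neither is needed for Theorem~\ref{thm.main}. First, a maximally monotone relation on $\R$ is the subdifferential of a closed proper convex function \cite[Section~24]{Rock}. MEIP controllers therefore satisfy $\gamma=\partial\Gamma$ with $\Gamma(\zeta)=\sum_e\Gamma_e(\zeta_e)$. The second fact is the \emph{sum rule} \cite[Theorem~23.8]{Rock}. If $g_1,g_2,g_3$ are proper convex functions, $g_2$ and $g_3$ are polyhedral, and both are finite at some common point in the interior of the domain of $g_1$, then $\partial(g_1+g_2+g_3)=\partial g_1+\partial g_2+\partial g_3$ everywhere.

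\section{Regularization and Passivation over the Edges}\label{sec.main}

Statements about agents are made under the standing assumption of \cite{SZ}.

\begin{assump}\label{as.1}
Agent $\Sigma_i$ has passivity index $\rho_i\in\R$. Its inverse steady-state relation $k_i^{-1}$ is a function on $\R$, and is the derivative of a function $K_i^\star$. We put $K^\star(y)=\sum_iK_i^\star(y_i)$.
\end{assump}

\subsection{Network-Only Feedback}

Let $\tilde\Sigma$ be the system from $v$ to $y$ formed by the agents and the feedback $u=v-\E B\E^Ty$. The closed loop is given by $\zeta=\E^Ty$ and $v=-\E\mu$. The associated network-regularized optimal potential problem of \cite{SZ} is
\begin{equation}\tag{NROPP}\label{eq.nropp}
\min_y\ F(y)=\Lambda(y)+\Gamma(\E^Ty),
\end{equation}
where $\Lambda(y)=K^\star(y)+\frac12y^T\E B\E^Ty$. The matrix $X$ in \eqref{eq.X} controls both the passivity of $\tilde\Sigma$ and the convexity of $\Lambda$.

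\begin{prop}\label{prop.pass}
If Assumption~\ref{as.1} holds and $X\succ0$, then $\tilde\Sigma$ has a positive passivity index and $\Lambda$ is strongly convex.
\end{prop}

\begin{proof}
As in \cite{SZ}, adding \eqref{eq.diss} over the agents and inserting the feedback gives
\begin{equation}\label{eq.sum}
\textstyle\sum_i\dot S_i\le(v-\bar v)^T(y-\bar y)-(y-\bar y)^TX(y-\bar y),
\end{equation}
which proves the first claim. Next, evaluate \eqref{eq.diss} for $\Sigma_i$ at any other equilibrium. There $\dot S_i=0$, so $t\mapsto k_i^{-1}(t)-\rho_it$ is nondecreasing. Hence $\Lambda(y)-\frac12y^TXy=K^\star(y)-\frac12y^TRy$ is convex.
\end{proof}

Call the controllers \emph{feasible} if $\gamma(\E^Ty^0)\neq\emptyset$ for some $y^0\in\R^n$. Without this, the closed loop has no steady state. The next proof follows the usual scheme of \cite{Burger}.

\begin{thm}\label{thm.loop}
Let Assumption~\ref{as.1} hold, let the controllers be MEIP and feasible, and let $X\succ0$. Then \eqref{eq.nropp} has a unique minimizer $\bar y$, and $\bar y$ is the one and only steady-state output of the closed loop. Every closed-loop solution on $[0,\infty)$ satisfies $y-\bar y\in L^2$. If its output is uniformly continuous, then $y(t)\to\bar y$ and $\zeta(t)\to\E^T\bar y$.
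\end{thm}

\begin{proof}
The function $F$ is closed, proper and strongly convex, so it has a unique minimizer $\bar y$. A vector $y$ is a steady-state output exactly when
\begin{equation}\label{eq.ss}
\nabla\Lambda(y)+\E\bar\mu=0\quad\text{for some }\bar\mu\in\gamma(\E^Ty).
\end{equation}
This implies $0\in\partial F(y)$, and hence $y=\bar y$.

To see that $\bar y$ satisfies \eqref{eq.ss}, put $\zeta^0=\E^Ty^0$ and pick $\mu^0\in\gamma(\zeta^0)$. On any side of $\zeta_e^0$ where $\Gamma_e$ is identically $+\infty$, replace $\Gamma_e$ by its supporting line of slope $\mu_e^0$. This writes $\Gamma=\hat\Gamma+\delta_T$, where $\hat\Gamma$ is convex and finite near $\zeta^0$, and $T\ni\zeta^0$ is a product of closed intervals. Let $C=\{(y,\zeta):\zeta=\E^Ty\}$. The sum rule applies to $\Lambda(y)+\hat\Gamma(\zeta)$, $\delta_T(\zeta)$ and $\delta_C(y,\zeta)$. At the minimizer $(\bar y,\E^T\bar y)$ of their sum, it gives
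\[
0\in\big(\{\nabla\Lambda(\bar y)\}\times\gamma(\E^T\bar y)\big)+C^\perp .
\]
Since $C^\perp$ consists of the pairs $(\E\mu,-\mu)$, this is \eqref{eq.ss}.

Let $V\ge0$ be the total storage of the agents and controllers for this steady state. The controllers contribute at most $(\mu-\bar\mu)^T\E^T(y-\bar y)$ to $\dot V$, which cancels the first term on the right of \eqref{eq.sum}. Thus $\dot V\le-(y-\bar y)^TX(y-\bar y)$, and $y-\bar y\in L^2$. A uniformly continuous $L^2$ function tends to zero, since otherwise it would stay away from zero on infinitely many disjoint intervals of a fixed length.
\end{proof}

\begin{rem}
Uniform continuity holds for every bounded solution if the closed-loop vector field and output map are continuous. The following examples, on a cyclically oriented triangle with $\beta\ge0$, explain the qualifications in Theorem~\ref{thm.loop}.

(a) Take the agents $\dot x=-x+u$, $y=x$, and the MEIP controllers $\dot\eta=\zeta-1$, $\mu=\eta$. A steady state needs $\zeta=\one$, whereas $\one^T\zeta=0$. So feasibility can fail.

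(b) Take the same agents and the MEIP controllers $\dot\eta=\zeta-\xi$, $\dot\xi=\eta$, $\mu=\eta$. There is a solution with $y=0$ and $\mu(t)=\one\cos t$. So the controller signals need not converge.

(c) Let $\omega\in L^2(\R)$ be smooth, with no limit at $+\infty$. The agent $\dot x=\xi^2$, $\dot\xi=0$, $y=u+\xi\omega(x)$ has steady-state relation $\bar y=\bar u$ and index $\frac12$, with storage $\frac12\int_x^\infty\omega^2$. If $\mu=\zeta$ and all agents start at $(x,\xi)=(0,1)$, then $y(t)=\omega(t)\one$. So convergence needs some regularity.
\end{rem}

It remains to decide when the gains can be chosen so that $X\succ0$. This is the main theorem.

\begin{thm}[{\cite[Theorem~3]{SZ}}]\label{thm.main}
Let $\G$ be connected and let $\rho\in\R^n$. There are gains $\beta_e$ with $R+\E B\E^T\succ0$ if and only if $s=\sum_i\rho_i>0$. In that case all sufficiently large gains work, so they may be taken equal.
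\end{thm}

\begin{proof}
We have $\one^TXu=\rho^Tu$ for every vector $u$, and in particular $\one^TX\one=s$. This proves necessity, and settles the case $n=1$.

Let $s>0$ and $n\ge2$. Choose numbers $\sigma_e>0$ with sum $s$, for instance $\sigma_e=s/|\EE|$. Let $\tau_j$ be the sum of $\sigma_e$ over the edges with tail $j$. The entries of $\rho-\tau$ add up to zero, so by \eqref{eq.range} there is $f\in\R^{|\EE|}$ with
\begin{equation}\label{eq.flow}
\rho=\tau+\E f.
\end{equation}
Take the inner product of \eqref{eq.flow} with $(x_1^2,\dots,x_n^2)$, and add $\sum_e\beta_ez_e^2$, where $z_e=x_i-x_j$. Since $x_i^2-x_j^2=2x_jz_e+z_e^2$,
\begin{align}
x^TXx&=\sum_{e=(i,j)}\big[\sigma_ex_j^2+f_e(x_i^2-x_j^2)+\beta_ez_e^2\big]\label{eq.id}\\
&=\sum_{e=(i,j)}\Big[\sigma_e\big(x_j+\tfrac{f_e}{\sigma_e}z_e\big)^2+\big(\beta_e+f_e-\tfrac{f_e^2}{\sigma_e}\big)z_e^2\Big].\notag
\end{align}
Choose any gains with
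\begin{equation}\label{eq.gain}
\beta_e>f_e^2/\sigma_e-f_e\qquad(e\in\EE).
\end{equation}
Then each bracket is positive unless $x_i=x_j=0$. Every vertex lies on an edge, so $X\succ0$.
\end{proof}

\begin{rem}\label{rem.tree}
The construction may be run on any connected spanning subgraph, with arbitrary nonnegative gains on the remaining edges. On a rooted spanning tree, \eqref{eq.flow} has a closed-form solution. Let the tail of each edge be the parent, take $\sigma_e=s/(n-1)$, and let $D_e$ consist of the head of $e$ and its descendants. Adding the rows of \eqref{eq.flow} indexed by $D_e$ gives
\[
f_e=\sum_{v\in D_e}\rho_v-\frac{|D_e|-1}{n-1}\,s.
\]
Thus \eqref{eq.gain} gives the gains in terms of partial sums of the indices. It takes the place of the spectral bound obtained in the proof in \cite{SZ}, which we do not rederive. For a disconnected graph, $X$ is block diagonal, and the theorem applies to each component.
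\end{rem}

\begin{exam}
For two agents joined by the edge $(1,2)$, we have $\sigma=\rho_1+\rho_2$ and $f=\rho_1$. If $\sigma>0$, condition \eqref{eq.gain} reads $\beta>-\rho_1\rho_2/(\rho_1+\rho_2)$, which is precisely $\det X>0$.
\end{exam}

For nonnegative gains, the construction is exact on every connected graph, once $\sigma$ and $f$ are allowed to vary. This is not needed for Theorem~\ref{thm.main}. It is a version of the fact that symmetric M-matrices have factor width at most two \cite{Boman}, and we prove it by the standard ground-state substitution, see e.g.\ \cite{KPP}.

\begin{prop}\label{prop.exact}
Let $\G$ be connected, $n\ge2$, and $\beta_e\ge0$ for all $e$. Then $X\succ0$ if and only if \eqref{eq.flow} and \eqref{eq.gain} hold for some $\sigma_e>0$ and $f_e\in\R$.
\end{prop}

\begin{proof}
Sufficiency was just shown. Suppose that $X\succ0$, and let $d$ be the vector of vertex degrees. Then $w=X^{-1}d$ is the unique minimizer of $\frac12x^TXx-d^Tx$. The off-diagonal entries of $X$ are nonpositive, so taking entrywise absolute values does not increase this function. Hence $w\ge0$. In fact $w_i>0$, since $w_i=0$ would give $d_i=(Xw)_i\le0$.

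For an edge $e$ with ends $i,j$, in either order, put
\[
p_{ij}=\frac{1+\beta_e(w_j-w_i)}{w_i}.
\]
The equation $Xw=d$ says that $\rho_i=\sum_{j\sim i}p_{ij}$. This is \eqref{eq.flow} with $f_e=p_{ij}$ and $\sigma_e=p_{ij}+p_{ji}$ for $e=(i,j)$. The bracket in \eqref{eq.id} then equals
\[
\frac{x_i^2}{w_i}+\frac{x_j^2}{w_j}+\beta_ew_iw_j\Big(\frac{x_i}{w_i}-\frac{x_j}{w_j}\Big)^2,
\]
which is positive definite. Its matrix in the variables $(x_j,z_e)$ is $\left[\begin{smallmatrix}\sigma_e&f_e\\ f_e&f_e+\beta_e\end{smallmatrix}\right]$, so $\sigma_e>0$ and \eqref{eq.gain} holds.
\end{proof}

\subsection{Hybrid Feedback}

If $s\le0$, one agent that measures its own output can supply the missing passivity. This recovers \cite[Corollary~1]{SZ}, with convergence understood as in Theorem~\ref{thm.loop}.

\begin{cor}
Let $\G$ be connected, let Assumption~\ref{as.1} hold, and let the controllers be MEIP and feasible. For any $i_0\in\V$, there are gains $\beta$ and a vector $\alpha$ supported on $i_0$ such that the conclusions of Theorem~\ref{thm.loop} hold for the feedback
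$u=-\E\mu-\E B\E^Ty-\diag(\alpha)y$
and the cost $F(y)+\frac12y^T\diag(\alpha)y$.
\end{cor}

\begin{proof}
Take $\alpha_{i_0}>-s$, and apply Theorem~\ref{thm.main} to $\rho+\alpha$. The proofs of Proposition~\ref{prop.pass} and Theorem~\ref{thm.loop} are unchanged when $\E B\E^T$ is replaced by $\E B\E^T+\diag(\alpha)$.
\end{proof}

\section{Case Study}\label{sec.case}

The traffic example in \cite{SZ} has vehicles $\dot x_i=\kappa_i(-x_i+V_i^0+V_i^1u_i)$, $y_i=x_i$, on a complete graph, with $\kappa_i=\pm1$ and $V_i^1=0.8\kappa_i$. The storage $(x_i-\bar x_i)^2/(2\kappa_iV_i^1)$ gives the index $\rho_i=1/V_i^1=\pm r$, where $r=1.25$. (The indices are taken to be $\pm1$ in \cite{SZ}; all thresholds below are proportional to $r$.) Suppose that $p$ vehicles have index $r$ and $q$ have index $-r$, where $p>q\ge2$.

We use only the $pq$ edges joining vehicles of opposite signs, with the positive vehicle as head. The constants
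\[
f_e=\frac rq,\qquad\sigma_e=\frac rq-\frac rp
\]
solve \eqref{eq.flow} on this subgraph. By Remark~\ref{rem.tree}, $X\succ0$ if
\begin{equation}\label{eq.traffic}
\beta_e>\frac{r}{p-q}
\end{equation}
on these edges and $\beta_e\ge0$ on the others.

This threshold is exact. Let $x$ equal $q$ on the positive vehicles and $p$ on the negative ones. For arbitrary gains, with mean $\beta_{\mathrm{av}}$ over the $pq$ edges above,
\[
x^TXx=pq(p-q)\big[(p-q)\beta_{\mathrm{av}}-r\big].
\]
Hence $X\succ0$ forces $\beta_{\mathrm{av}}>r/(p-q)$.

For comparison, \cite{SZ} prescribes on every edge a gain exceeding
\[
\frac{\lambda_{\max}\big(\E^T(\frac nsR^2-R)\E\big)}{\lambda_2^2}=\frac r{p-q}+\frac rn,
\]
where $\lambda_2=n$ is the second smallest eigenvalue of $\E\E^T=nI-\one\one^T$. The equality holds because, for $q\ge2$, the largest eigenvalue $nr^2/s+r$ of $\frac nsR^2-R$ has an eigenvector orthogonal to $\one$. For $p=67$ and $q=33$, this threshold is about $0.0493$, on $4950$ edges. The threshold \eqref{eq.traffic} is about $0.0368$, on $2211$ edges.

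\section{Conclusion}\label{sec.conc}

On a connected graph, a positive total passivity index can be shared so that every edge receives a positive portion. This reduces the passivation theorem of Sharf and Zelazo to completing one scalar square per edge. The same identity describes all nonnegative gains for which the matrix \eqref{eq.X} is positive definite. A natural next step is to choose $\sigma$ and $f$ by a distributed algorithm, so as to minimize a given cost of the gains.

\end{document}
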